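# Optimal Statistics for Collaborative Distributed Learning: A Counterexample and a Short Proof of the Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tong, Xu and Huang consider worker nodes that each send one low-dimensional statistic to a target node. Their main theorem asserts that the optimal statistics are eigenvectors of the matrix $H$ governing the expected population risk (EPR). We show that this theorem is false, already for two transmitting nodes, so it has no proof at its stated strength. We give short, self-contained proofs of what holds instead. A single derivative shows that the *total* information matrix of an optimal design commutes with $H$, and recovers the eigenvector conclusion under the assumption made in the original proof. For scalar transmission, we find all optimal designs and determine exactly when the original statement holds. For $k$ transmitting nodes, restricting to eigenvectors loses at most a factor $k$, and this factor is sharp for every message dimension.

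## I. Introduction

Nodes that learn from a common distribution can help one another, but limited bandwidth forces them to choose what to share. Tong, Xu and Huang [1] study a one-shot form of this choice. Node $i\in\{0,\dots,k\}$ holds $n_i$ samples, and each node $i\ge1$ sends an $m$-dimensional empirical mean to node $0$. For $m=1$, their large-sample model leads to the problem

$$
\min_{\|\mu_1\|=\dots=\|\mu_k\|=1}\ \operatorname{tr}\Big[H\Big(n_0I+\sum_{i=1}^k n_i\mu_i\mu_i^{\mathsf T}\Big)^{-1}\Big]. \tag{1}
$$

Here $H$ is positive semidefinite, with orthonormal eigenvectors $v_1,\dots,v_d$. Allowing for signs, their main theorem [1, Thm. 3] is the following statement.

> **(E)** Every minimizer of (1) satisfies $\mu_i\in\{\pm v_1,\dots,\pm v_d\}$ for all $i$.

We cannot give a simpler proof of (E), because it is false. Two nodes can tilt their statistics to opposite sides of an eigenvector. The cross terms cancel, and the samples are divided between two eigendirections in proportions that no eigenvector allocation achieves. The purpose of this paper is to prove the correct statement as simply as possible, for all sample sizes and all $H$.

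The tools have a long history. Viswanath and Anantharam [2] combined majorization with multilevel water-filling to design CDMA sequences. Padakandla and Sundaresan [3] solved a class of convex programs that includes the one behind our Theorem 3, and our level computation is a version of their algorithm. The rotations in Lemma 7 are the constructive proof of Horn's theorem [4] given by Dhillon et al. [5]. Commutation at minimizers is familiar in frame completion [6]. Related design problems are treated by Fang and Li [7] for sensor networks, and by Kleywegt et al. [8] for symmetric spectral objectives.

We claim no novelty for these tools, and we prove what we need from them. Our contributions are the counterexample, the short corrected argument, the exact range of validity of (E), and the sharp factor $k$. We know of no earlier correction of [1]. Section II fixes notation, Section III treats scalar transmission, and Section IV treats vector transmission. The theorems are proved in the Appendix.

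## II. Preliminaries

### A. The Design Problem

Let $H\ne0$ be a positive semidefinite $d\times d$ matrix, with $Hv_j=\lambda_jv_j$ and $\lambda_1\ge\dots\ge\lambda_d\ge0$. Let $n_0>0$, and label the nodes so that $n_1\ge\dots\ge n_k>0$.

A *design* assigns $m$ orthonormal vectors to each node $i\ge1$. Let $P_i$ be the orthogonal projection onto their span, so that $P_i=\mu_i\mu_i^{\mathsf T}$ when $m=1$. Put

$$
S=\sum_{i=1}^k n_iP_i,\qquad A=n_0I+S,\qquad J=\operatorname{tr}(HA^{-1}),\qquad G=A^{-1}HA^{-1}.
$$

A design is *optimal* if it minimizes $J$. The minimum $J^*$ exists by compactness. These are problems (17) and (26) of [1], where $J/2$ is the leading term of the EPR. We take the optimization problems as given and use no result of [1].

### B. The EPR Norm Matrix

For a distribution $P_X$ on $d$ symbols and a loss $l$ with population minimizer $\theta^*$, the matrix in [1] is

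$$
H(x,x')=\sqrt{P_X(x)P_X(x')}\;\nabla l(x;\theta^*)^{\mathsf T}\,\Theta^\dagger\,\nabla l(x';\theta^*),
$$

where $\Theta$ is the population Hessian at $\theta^*$. The mean gradient vanishes, so $H\sqrt{P_X}=0$ and $H$ is singular.

Conversely, every singular positive semidefinite $H$ arises in this way, up to an orthogonal change of coordinates. Choose coordinates in which $H\mathbf 1=0$, let $P_X$ be uniform, and take the smooth, convex, Lipschitz loss

$$
l(x;\theta)=\sqrt{1+\|\theta\|^2}-\sqrt d\;\theta^{\mathsf T}H^{1/2}e_x .
$$

Then $\theta^*=0$ and $\Theta=I$, and the formula returns $H$. Our counterexamples therefore lie within the learning model of [1].

## III. Scalar Transmission

We begin with the failure of (E).

**Proposition 1.** *Let $d=3$, $k=2$, $n_0=n_1=n_2=n$ and $(\lambda_1,\lambda_2,\lambda_3)=(9,4,0)$. No pair of eigenvectors minimizes (1).*

*Proof.* The pairs $(v_1,v_1)$, $(v_1,v_2)$ and $(v_2,v_2)$ give $nJ=7$, $13/2$ and $31/3$, respectively. A pair containing $v_3$ improves when $v_3$ is replaced by $v_1$. However, the choice

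$$
\mu_1,\mu_2=\sqrt{0.7}\,v_1\pm\sqrt{0.3}\,v_2
$$

gives $A=n\operatorname{diag}(2.4,\,1.6,\,1)$ in the eigenbasis. Hence

$$
nJ=\frac9{2.4}+\frac4{1.6}=\frac{25}4<\frac{13}2. \qquad\blacksquare
$$

The proof in [1, App. C] assumes, as a harmless normalization of the sample sizes, that $AH^{-1}A$ has distinct eigenvalues. This matrix is formally $G^{-1}$, and it depends on the minimizer. Proposition 5 shows that optimality forces a repeated eigenvalue of $G$ on an open set of parameters. The assumption is thus a real restriction.

The next theorem separates what holds unconditionally from what this assumption adds. It is valid for every $m$.

**Theorem 2.** *For an optimal design, $G$ commutes with every $P_i$, and $S$ commutes with $H$. Moreover:*

*(a) There is an orthonormal basis $u_1,\dots,u_d$ with $Hu_j=\lambda_ju_j$, $Su_j=\sigma_ju_j$ and $\sigma_1\ge\dots\ge\sigma_d$.*

*(b) If $G$ has distinct eigenvalues, then $H$ has an orthonormal eigenbasis such that each $P_i$ projects onto the span of $m$ of its vectors. In particular, for $m=1$, every $\mu_i$ is an eigenvector of $H$.*

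The first assertion is the stationarity condition [1, Eq. (38)] in commutator form. In this form, the identity $H=AGA$ gives both the commutation with $H$ and part (b) immediately. The multipliers, the inverse and square root of $H$, and the parallel-or-perpendicular analysis of [1] are not needed.

We now solve (1) with no assumption on $G$. Let $r=\min\{k,\operatorname{rank}H\}$, and put

$$
N_j=n_1+\dots+n_j\quad(0\le j<r),\qquad N_r=n_1+\dots+n_k .
$$

Call $t_1\ge\dots\ge t_r>0$ *water levels* if the numbers $s_j=(t_j\sqrt{\lambda_j}-n_0)^+$, where $x^+=\max\{x,0\}$, satisfy

$$
s_1+\dots+s_j\ge N_j\quad(1\le j\le r),\qquad\text{with equality if } j=r \text{ or } t_j>t_{j+1}. \tag{2}
$$

Set $s_j=0$ for $j>r$.

**Theorem 3.** *Water levels exist, and for $m=1$,*

$$
J^*=\sum_{j=1}^d\frac{\lambda_j}{n_0+s_j}. \tag{3}
$$

*A design is optimal if and only if $S=\sum_j s_ju_ju_j^{\mathsf T}$ for some orthonormal basis with $Hu_j=\lambda_ju_j$. Every such $S$ is realized by a design.*

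Thus the eigenvectors of $H$ diagonalize the sum $S$, although they need not diagonalize its terms. The next theorem identifies every instance in which the original statement holds.

**Theorem 4.** *Write $T_p=n_p+\dots+n_k$. Statement (E) holds if and only if there is $p\in\{1,\dots,r\}$ such that $\lambda_1,\dots,\lambda_p$ are simple eigenvalues of $H$,*

$$
\frac{n_0+n_1}{\sqrt{\lambda_1}}\ge\dots\ge\frac{n_0+n_{p-1}}{\sqrt{\lambda_{p-1}}}\ge\frac{n_0+T_p}{\sqrt{\lambda_p}}, \tag{4}
$$

*and, if $p<r$,*

$$
\frac{n_0+T_p}{\sqrt{\lambda_p}}\le\frac{n_0}{\sqrt{\lambda_{p+1}}}. \tag{5}
$$

*Condition (4) is empty for $p=1$. When these conditions hold, the minimizers are $\mu_i=\pm v_{\min\{i,p\}}$.*

For example, suppose that $k\ge2$, $n_1=\dots=n_k=n$ and $\lambda_2>0$. Only $p=1$ is then possible, so (E) holds exactly when $\lambda_1/\lambda_2\ge(1+kn/n_0)^2$.

For a single transmitting node, Theorem 3 says that the optimal statistics are the top eigenvectors of $H$, in agreement with [1, Prop. 4]. For two nodes, a third regime lies between the two strategies of [1, Prop. 5].

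**Proposition 5 (Two-node transmission).** *Let $k=2$ and $\lambda_2>0$, and put*

$$
\rho=\sqrt{\lambda_1/\lambda_2},\qquad \alpha=\frac{n_0+n_1}{n_0+n_2},\qquad \beta=\frac{n_0+n_1+n_2}{n_0}.
$$

*The pair $(v_1,v_2)$ is optimal if $\rho\le\alpha$, and $(v_1,v_1)$ is optimal if $\rho\ge\beta$. If $\alpha<\rho<\beta$, then*

$$
J^*=\frac{(\sqrt{\lambda_1}+\sqrt{\lambda_2})^2}{2n_0+n_1+n_2}+\sum_{j\ge3}\frac{\lambda_j}{n_0}.
$$

*In this range, no pair of eigenvectors is optimal, and $G$ has a repeated positive eigenvalue at every minimizer.*

*Proof.* For $\rho\le\alpha$, take $t_j=(n_0+n_j)/\sqrt{\lambda_j}$. For $\rho\ge\beta$, take $t_1=t_2=(n_0+n_1+n_2)/\sqrt{\lambda_1}$. Otherwise take

$$
t_1=t_2=\frac{2n_0+n_1+n_2}{\sqrt{\lambda_1}+\sqrt{\lambda_2}},
$$

which gives $s_1+s_2=n_1+n_2$ and $n_1<s_1<n_1+n_2$. In each case (2) holds, so Theorem 3 applies.

In the last case $\lambda_1$ is simple, so every minimizer has $v_1^{\mathsf T}Sv_1=s_1$. A pair of eigenvectors can only give $0$, $n_1$, $n_2$ or $n_1+n_2$. Finally, $Gu_j=t_1^{-2}u_j$ for $j=1,2$. $\blacksquare$

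For general $k$, the following procedure replaces the search over set partitions in [1]. It computes at most $r$ levels and performs at most $k$ plane rotations.

**Algorithm 1 (Water-filling and rotation).**

1. Set $q=0$.
2. Find the least $t$ such that $\sum_{l=q+1}^j(t\sqrt{\lambda_l}-n_0)^+\ge N_j-N_q$ for all $q<j\le r$.
3. Let $q'$ be the last $j$ at which equality holds. Set $t_{q+1}=\dots=t_{q'}=t$ and $q\leftarrow q'$. If $q<r$, return to step 2.
4. Set $w_j=\sqrt{s_j}\,v_j$ for $j\le r$ and $w_j=0$ for $r<j\le k$. Rotate pairs as in Lemma 7 until $\|w_i\|^2=n_i$ for all $i$.
5. Return $\mu_i=w_i/\sqrt{n_i}$.

## IV. Vector Transmission

For general $m$, [1, Cor. 7] asserts that all transmitted vectors in an optimal design are eigenvectors of $H$. Theorem 2 remains valid, but this stronger assertion fails for every $m\ge1$ and $k\ge2$. To measure the loss, let $J_{\rm eig}$ be the least value of $J$ over designs made of eigenvectors of $H$, allowing any choices within repeated eigenspaces.

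**Theorem 6.** *We always have $J_{\rm eig}\le kJ^*$. For every $m\ge1$ and $k\ge2$, the supremum of $J_{\rm eig}/J^*$ over dimensions, singular matrices $H$ and sample sizes equals $k$.*

## V. Conclusion

Optimality aligns the total information matrix with $H$. It forces the individual scalar statistics into the eigenbasis exactly in the cases of Theorem 4, and Algorithm 1 gives an optimal scalar design in all cases. For $m>1$, we have proved the alignment and the sharp cost of using eigenvectors, but we have not given an explicit optimal design.

## Appendix

### A. Proof of Theorem 2

Fix $i$. The matrix $K=P_iG-GP_i$ is skew-symmetric, so replacing $P_i$ by $e^{\tau K}P_ie^{-\tau K}$ gives another design. By optimality,

$$
0=\frac{dJ}{d\tau}\Big|_{\tau=0}=-n_i\operatorname{tr}\big[G(KP_i-P_iK)\big]=-n_i\operatorname{tr}(K^2)=n_i\|K\|_F^2 .
$$

Thus $G$ commutes with every $P_i$, and hence with $A$. Therefore $H=AGA$ commutes with $A$, and so with $S$.

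(a) Take a common orthonormal eigenbasis of $H$ and $S$. If $\lambda_j>\lambda_l$ and $\sigma_j<\sigma_l$, apply the reflection exchanging $u_j$ and $u_l$ to the whole design. This exchanges $\sigma_j$ and $\sigma_l$ and lowers $J=\sum_j\lambda_j/(n_0+\sigma_j)$, which is impossible. Reordering within the eigenspaces of $H$ now gives (a).

(b) If $G$ has distinct eigenvalues, every $P_i$ is diagonal in the eigenbasis of $G$. Then so are $A$ and $H=AGA$. $\blacksquare$

### B. Proof of Theorem 3

**Lemma 7** ([4], [5]). *Let $n_1\ge\dots\ge n_k>0$. Suppose that vectors $w_1,\dots,w_k$ satisfy $\sum_{i\le j}\|w_i\|^2\ge\sum_{i\le j}n_i$ for all $j$, with equality for $j=k$. Then $\sum_iw_iw_i^{\mathsf T}=\sum_in_i\mu_i\mu_i^{\mathsf T}$ for some unit vectors $\mu_i$.*

*Proof.* If $\|w_i\|^2=n_i$ for all $i$, we are done. Otherwise there is a first index $b$ with $\|w_b\|^2<n_b$, and some $a<b$ has $\|w_a\|^2>n_a$. The rotation

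$$
(w_a,w_b)\mapsto(w_a\cos\theta+w_b\sin\theta,\ -w_a\sin\theta+w_b\cos\theta)
$$

preserves $w_aw_a^{\mathsf T}+w_bw_b^{\mathsf T}$, and it exchanges the two norms at $\theta=\pi/2$. Since $n_a\ge n_b$, there is a first $\theta>0$ at which $\|w_a\|^2=n_a$ or $\|w_b\|^2=n_b$. Stop there.

The hypotheses for $j<b$ still hold term by term, and the sums for $j\ge b$ are unchanged. At least one more vector has its required norm, so the process ends within $k$ steps. $\blacksquare$

*Existence of levels.* In step 2 of Algorithm 1, the left sides are continuous, nondecreasing and unbounded in $t$, and they vanish for $t\le0$. The right sides are positive. So a least $t$ exists, it is positive, and some constraint is tight. Subtracting the equality at $q'$ from the later constraints shows that the same $t$ is feasible in the next round. The levels therefore do not increase, and (2) holds.

*Attainment.* Fix any water levels, and let $J_0$ be the right side of (3). Given an orthonormal basis with $Hu_j=\lambda_ju_j$, take $w_j=\sqrt{s_j}\,u_j$ for $j\le r$ and $w_j=0$ for $r<j\le k$. By (2), Lemma 7 applies. It gives a design with $S=\sum_js_ju_ju_j^{\mathsf T}$, and any such design has $J=J_0$. Hence $J^*\le J_0$.

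*Optimality.* Take an optimal design, with $u_j$ and $\sigma_j$ as in Theorem 2(a). For $j<r$, the matrix $S$ dominates $\sum_{i\le j}n_i\mu_i\mu_i^{\mathsf T}$, which has rank at most $j$ and trace $N_j$. Hence $\sigma_1+\dots+\sigma_j\ge N_j$. Also $\sigma_1+\dots+\sigma_r\le\operatorname{tr}S=N_r$. By (2), the sums $D_j=\sum_{l\le j}(\sigma_l-s_l)$ therefore satisfy

$$
D_r\le0,\qquad D_j\ge0\ \text{ whenever } t_j>t_{j+1}.
$$

For $j>r$, either $\lambda_j=0$ or $\sigma_j=0$, so the $j$th terms of $J^*$ and $J_0$ agree. For $j\le r$, the number $s_j$ is the unique minimizer of the strictly convex function $\lambda_j/(n_0+x)+x/t_j^2$ on $x\ge0$. Comparing with $x=\sigma_j$ and summing by parts gives

$$
J^*-J_0\ \ge\ -\sum_{j\le r}\frac{\sigma_j-s_j}{t_j^2}\ =\ \sum_{j<r}\Big(\frac1{t_{j+1}^2}-\frac1{t_j^2}\Big)D_j-\frac{D_r}{t_r^2}\ \ge\ 0 .
$$

Thus $J^*=J_0$, and equality in the first inequality forces $\sigma_j=s_j$ for $j\le r$. These eigenvalues exhaust the trace of $S$, so the others vanish. $\blacksquare$

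### C. Proof of Theorem 4

Both directions use one observation. If $\lambda_1,\dots,\lambda_p$ are simple and $s_p>0$, then $s_1>\dots>s_p$, because $n_0+s_j=t_j\sqrt{\lambda_j}$ for $j\le p$.

*Sufficiency.* Let $t_1,\dots,t_p$ be the ratios in (4), and let $t_j=t_p$ for $p<j\le r$. By (4) and (5), these are water levels, with

$$
s=(n_1,\dots,n_{p-1},T_p,0,\dots,0). \tag{6}
$$

By Theorem 3 and simplicity, every optimal design has $S=\sum_{j\le p}s_jv_jv_j^{\mathsf T}$. If $p>1$, then $\mu_1^{\mathsf T}S\mu_1\ge n_1=s_1$, which forces $\mu_1=\pm v_1$. Subtract $n_1v_1v_1^{\mathsf T}$ and repeat for nodes $2,\dots,p-1$. What remains is $\sum_{i\ge p}n_i\mu_i\mu_i^{\mathsf T}=T_pv_pv_p^{\mathsf T}$, so $\mu_i=\pm v_p$ for $i\ge p$.

*Necessity.* Assume (E). By Theorem 3, there is an optimal design with $S=\sum_js_jv_jv_j^{\mathsf T}$. Let $p$ be the last index with $s_p>0$. The nodes split into nonempty groups $I_j=\{i:\mu_i=\pm v_j\}$, $j\le p$, with total sample sizes $s_j$. Each of $\lambda_1,\dots,\lambda_p$ is simple, since otherwise a small rotation of the design within its eigenspace would preserve $J$ and violate (E). Hence $s_1>\dots>s_p$.

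Suppose that $|I_j|\ge2$ for some $j<p$. For small $\theta>0$, put

$$
z=v_p\cos\theta+v_j\sin\theta,\qquad B=s_jv_jv_j^{\mathsf T}+s_pv_pv_p^{\mathsf T}-s_pzz^{\mathsf T}.
$$

Since $s_j>s_p$, the matrix $B$ is positive semidefinite. It has rank at most two and trace $s_j$. Its largest eigenvalue tends to $s_j$ as $\theta\to0$, so for small $\theta$ it exceeds every $n_i$ with $i\in I_j$.

Apply Lemma 7 to the two scaled eigenvectors of $B$, padded with zero vectors. This writes $B=\sum_{i\in I_j}n_i\mu_i'\mu_i'^{\mathsf T}$ with unit vectors $\mu_i'$. Give these vectors to the nodes of $I_j$, and give $z$ to every node of $I_p$. The matrix $S$ is unchanged, so the new design is optimal. This contradicts (E).

Thus $I_1,\dots,I_{p-1}$ are singletons. Their sample sizes $s_1>\dots>s_{p-1}$ exceed $s_p$, and hence exceed every sample size in $I_p$. This proves (6), and $t_1\ge\dots\ge t_p$ becomes (4). If $p<r$, then $s_1+\dots+s_p=N_r>N_p$, so (2) gives $t_{p+1}=t_p$. Now $s_{p+1}=0$ is (5). $\blacksquare$

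### D. Proof of Theorem 6

*Upper bound.* Put $n_i=0$ for $i>k$, and take an optimal design with $\sigma_j$ as in Theorem 2(a). Fix $j$ and let $i=\lceil j/m\rceil$. The nodes before $i$ contribute to $S$ a matrix of rank less than $j$. The other nodes contribute a matrix of norm at most $kn_i$. By the min–max principle, $\sigma_j\le kn_i$.

Let node $i$ send the vectors $v_j$ with $\lceil j/m\rceil=i$, supplemented by other members of the eigenbasis if there are fewer than $m$. Then

$$
J_{\rm eig}\le\sum_j\frac{\lambda_j}{n_0+n_{\lceil j/m\rceil}}\le k\sum_j\frac{\lambda_j}{n_0+\sigma_j}=kJ^* .
$$

*Sharpness.* Take $n_0=1$ and $n_1=\dots=n_k=L>m$. Multiplying all sample sizes by a common factor leaves the ratio unchanged, so the example also covers large samples. Let $d=km+1$, and let $H$ have eigenvalues $1$, $m/L$ and $0$, with multiplicities $m$, $(k-1)m$ and $1$. Write $V$ for its range.

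Consider a design made of eigenvectors. If some unit vector $u\in V$ is orthogonal to all of them, then $Au=u$ and $H\succeq(m/L)uu^{\mathsf T}$, so $J\ge m/L$. Otherwise the $km$ vectors form a basis of $V$, and exactly $m$ of them lie in the top eigenspace. The restriction of $A$ to that eigenspace has trace $m(1+L)$, so $J\ge m/(1+L)$ by the arithmetic–harmonic mean inequality. Thus $J_{\rm eig}\ge m/(1+L)$.

For a better design, split $V$ into $m$ orthogonal blocks $\mathbb Re\oplus W$. In each block, $e$ is a unit eigenvector with eigenvalue $1$, and $W$ is a $(k-1)$-dimensional space on which $H$ acts as $m/L$. Let $y_1,\dots,y_k\in W$ be the unit vertices of a centered regular simplex, so that

$$
\sum_iy_i=0,\qquad \sum_iy_iy_i^{\mathsf T}=\frac k{k-1}I_W .
$$

Fix $0<\theta<\pi/2$, and let node $i$ send $e\cos\theta+y_i\sin\theta$ from each block. The cross terms cancel, and

$$
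J^*\le\frac m{1+Lk\cos^2\theta}+\frac{m(k-1)\,(m/L)}{1+\frac{Lk}{k-1}\sin^2\theta}=\frac m{Lk\cos^2\theta}+O(L^{-2}).
$$

Hence $\liminf_{L\to\infty}J_{\rm eig}/J^*\ge k\cos^2\theta$. Letting $\theta\to0$ completes the proof. $\blacksquare$
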